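\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Lg}{\mathcal L}
\newcommand{\dv}{\boldsymbol d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lI}{\lambda^{\mathrm I}}
\newcommand{\lB}{\lambda^{\mathrm B}}
\newcommand{\lIk}{\lambda^{\mathrm I,k}}
\newcommand{\lBk}{\lambda^{\mathrm B,k}}
\newcommand{\GEN}{\mathbf{GEN}}
\newcommand{\CID}{\mathbf{CID}}

\title{When Is the Mean-Field Analysis of Heterogeneous ``Power-of-$d$'' Dispatching Exact?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dispatching policies for systems with several server speeds are often analyzed by assuming that the queues become independent as the number of servers, $k$, grows. Under this assumption, Abdul Jaleel, Doroudi, Gardner, and Wickeham reduced the mean response time of power-of-$d$ policies that assign jobs by server class and idleness to a finite system of equations. They left open whether the assumption holds throughout their framework.

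We show that it does not, and we give a condition under which it can be dropped. Service times are exponential throughout. The condition involves an explicit index $\kappa$, which measures how much traffic a server takes away from other servers by becoming busy. If $\kappa<1/2$ and the equations have a solution in which busy servers are underloaded, then the queues are asymptotically independent and the predicted mean response time has error $O(1/k)$. Monotonicity is not required. The constant $1/2$ cannot be raised: for every larger value, some three-class system has two such solutions.

For two classes and the pruned assignment rules of that work, we find exactly which rules are always covered. They are the rules that do not favor the slow class more when it is busy than when it is idle. For every other rule we construct a stable system, with large $d$ and high load, in which the equations have a unique solution and yet both asymptotic independence and the equations fail.
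\end{abstract}

\section{Introduction}

A dispatcher in a large server farm can afford to inspect only a few servers per job. When the servers run at different speeds, it must decide both which servers to query and which queried server receives the job. Abdul Jaleel, Doroudi, Gardner, and Wickeham~\cite{ADGW} organize these two decisions into a general framework. They pair an arbitrary static symmetric querying rule (the family $\GEN$) with an assignment rule that sees the class and the idle/busy status of each queried server (the family $\CID$).

The main theorem of~\cite{ADGW} (Theorem~1 there) gives equations for the arrival rates to idle and busy servers of each class, from which the mean response time follows. It rests on the assumption of \emph{asymptotic independence} in steady state. The assumption is supported by simulation, and a universal justification is posed as an open problem. The difficulty is that $\CID$ rules need not be \emph{monotone}: adding a job at one server can reduce the traffic sent to another. The usual comparison arguments then do not apply.

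Our first contribution replaces the assumption with a condition that can be read off the parameters. In Section~\ref{sec:model} we define the \emph{diversion index} $\kappa$, which quantifies the departure from monotonicity. Suppose that $\kappa<1/2$ and that the equations have a solution in which every busy server receives jobs more slowly than it serves them. Theorem~\ref{thm:main} shows that this solution is unique, that large systems are stable, and that the predicted arrival rates, joint queue length probabilities, and mean response time all have error $O(1/k)$. The number of classes, the query size $d$, and the querying rule are arbitrary. Proposition~\ref{prop:sharp} shows that the theorem is false with any larger constant in place of $1/2$, because uniqueness can fail.

Our second contribution answers the open problem in the negative. With two classes, an assignment rule of the kind analyzed in~\cite{ADGW} is described by two probabilities. When all queried fast servers are busy, the job goes to the slow class with probability $u$ if a queried slow server is idle, and with probability $v$ if none is. If $v\le u$, then $\kappa=0$. For \emph{every} pair $v>u$, Theorem~\ref{thm:two} gives a stable system whose equations have a unique solution, but whose servers remain correlated as $k\to\infty$ and whose true arrival rates violate the equations. These examples use large $d$ and a load of $1-\Theta(1/d)$.

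Such examples raise the concern that optimizing over the equations may promise performance that no policy delivers. Section~\ref{sec:opt} shows that it does not, provided that we may use the whole $\CID$ family.

\section{Literature review}

For homogeneous servers, the mean-field analysis of $\mathsf{JSQ}$-$d$ is due to Vvedenskaya, Dobrushin, and Karpelevich~\cite{VDK} and Mitzenmacher~\cite{Mitz}. Bramson, Lu, and Prabhakar~\cite{BLP} prove steady-state asymptotic independence in several further settings, including general policies at sufficiently low load. For heterogeneous servers, steady-state limits are known for shortest-queue assignment~\cite{MKM,ZMW}. These policies are monotone. In our framework $\kappa=0$ implies monotonicity, so the qualitative part of Theorem~\ref{thm:main} is to be expected in that case. Its main content is the range $0<\kappa<1/2$.

The work closest to ours is~\cite{ADGW} and its two-class predecessor~\cite{GAWD}. Both assume asymptotic independence, as does the later study of length-aware rules in~\cite{ADG}.

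Another stream of work bounds the steady-state error of mean-field approximations. Ying~\cite{Ying16} and Gast~\cite{Gast} obtain $O(1/k)$ bounds on the mean-square error and the bias, and Ying~\cite{Ying26a,Ying26b} has recently extended these to fully heterogeneous agents with finitely many states. These general theorems take stability of the mean-field dynamics as a hypothesis. In our setting that property is the one in question, and buffers are infinite.

Independence is known to fail in other mean-field models. Bena\"im and Le Boudec~\cite{BL} point out that a unique fixed point does not justify decoupling, since the dynamics may have a limit cycle. Rybko, Shlosman, and Vladimirov~\cite{RSV} exhibit persistent oscillations in a closed multiclass network with priorities. In our example there is one job type, and each job visits one exponential server.

We also borrow several ideas. Lemma~\ref{lem:W} is a quantitative version of the principle that conservative monotone dynamics are nonexpansive in $\ell^1$~\cite{CT}. The instability in Section~\ref{sec:two} is of the substrate-depletion type known from Sel'kov's model of glycolysis~\cite{Selkov}. We establish it with a Chetaev-type function, and transfer it to steady state by comparing exit times in the manner of Freidlin and Wentzell~\cite{FW}. Section~\ref{sec:opt} uses the achievable-region idea of Coffman and Mitrani~\cite{CM}.

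\section{Model and framework}\label{sec:model}

\subsection{Preliminaries}

We use the model of~\cite{ADGW}. There are $k$ servers in classes $\mathcal S=\{1,\dots,s\}$. Class $i$ has $k_i=q_ik$ servers with exponential service at rate $\mu_i$, where $\mu_1>\dots>\mu_s$ and $\sum_i\mu_iq_i=1$. Jobs arrive as a Poisson process of rate $\lambda k$. Scheduling is work-conserving and size-blind. All other parameters stay fixed as $k\to\infty$.

On each arrival, a \emph{querying rule} in $\GEN$ draws a class mix $\dv=(d_1,\dots,d_s)$ with $\sum_id_i=d$ from a distribution $p$, and queries $d_i$ distinct uniformly random servers of each class $i$. An \emph{assignment rule} in $\CID$ then picks a queried class, with probabilities that depend on $\dv$ and on the number of idle queried servers in each class. The job goes to a uniformly random idle queried server of that class, or to a uniformly random busy one if none is idle.

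Let $J$ be the class of the fastest idle queried server, with $J=s+1$ if there is none. The rule is \emph{pruned} if it never picks a class $i>J$ and its probabilities, written $\alpha_i(J,\dv)$, depend only on $J$ and on the set of queried classes faster than $J$. These are the rules analyzed in~\cite{ADGW}. We assume pruning only where we say so.

The \emph{profile} $x$ of the system lists the fraction $x_{i,n}$ of class-$i$ servers that hold at least $n$ jobs. We use the same word for any array of tail probabilities with finite means. Write
\[
x_{i,0}=1,\qquad \pi_{i,n}=x_{i,n}-x_{i,n+1},\qquad \rho_i=x_{i,1},\qquad M_i=\sum_{n\ge1}x_{i,n}.
\]
Thus $\rho$ is a random vector in the finite system. The system is \emph{stable} if it empties in finite mean time from every state. In that case $\E$ and $\Var$ refer to its unique stationary distribution. The generator is $\Lg$, and $c,C$ denote positive constants that do not depend on $k$ and may change from line to line.

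We use two standard tools, which apply because the transition rates are bounded and the empty state is always reachable.
\begin{itemize}
\item \emph{Drift criterion}~\cite{MT}. Let $f,f_1,f_2\ge0$ satisfy $\Lg f\le-f_1+f_2$. If $f_1-f_2\ge1$ outside a finite set, the system is stable. If the system is stable, then $\E f_1\le\E f_2$.
\item \emph{Fluid criterion}~\cite{RS,Dai}. Fix $k$, start with $n\to\infty$ jobs, and divide time and queue lengths by $n$. If all weak limits vanish after a common time, the system is stable.
\end{itemize}

\subsection{Overview of the mean-field equations}

Given $\dv$, number the queried servers $1,\dots,d$, and let $\cl(\ell)$ be the class of server $\ell$. Let $\sigma\in\{0,1\}^d$ list their statuses, with $1$ for busy, and let $P_\ell(\sigma)$ be the probability that server $\ell$ receives the job. Under $\E_\rho$ the $\sigma_\ell$ are independent with means $\rho_{\cl(\ell)}$. Define
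\[
\lI_i(\rho)=\frac{\lambda}{q_i}\sum_{\dv}p(\dv)\sum_{h:\cl(h)=i}\E_\rho[P_h(\sigma)\mid\sigma_h=0],
\]
and define $\lB_i(\rho)$ in the same way with $\sigma_h=1$. These are polynomials in $\rho$. For a pruned rule they are the expressions in Theorem~1 of~\cite{ADGW}:
\begin{align*}
\lI_i(\rho)&=\frac{\lambda}{q_i}\sum_{\dv}p(\dv)\,\alpha_i(i,\dv)\,\frac{1-\rho_i^{d_i}}{1-\rho_i}\prod_{\ell<i}\rho_\ell^{d_\ell},\\
\lB_i(\rho)&=\frac{\lambda}{q_i\rho_i}\sum_{\dv}p(\dv)\sum_{j=i+1}^{s+1}\alpha_i(j,\dv)\bigl(1-\rho_j^{d_j}\bigr)\prod_{\ell<j}\rho_\ell^{d_\ell},
\end{align*}
where $\rho_{s+1}^{d_{s+1}}$ is read as $0$. The flow into idle class-$i$ servers, the total flow into class $i$, and the imbalance are
\[
I_i(\rho)=q_i(1-\rho_i)\lI_i(\rho),\quad \Lambda_i(\rho)=I_i(\rho)+q_i\rho_i\lB_i(\rho),\quad G_i(\rho)=q_i\mu_i\rho_i-\Lambda_i(\rho).
\]
The equations of~\cite{ADGW} amount to $G(\rho)=0$.

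\begin{definition}
An \emph{admissible solution} is a point $\rho^*\in[0,1]^s$ with $G(\rho^*)=0$ and $\lB_i(\rho^*)<\mu_i$ for all $i$.
\end{definition}

The inequality is the stability constraint imposed in~\cite{ADGW}. An admissible solution predicts the profile and mean response time
\[
x^*_{i,n}=\rho_i^*\left(\frac{\lB_i(\rho^*)}{\mu_i}\right)^{n-1}\ \ (n\ge1),\qquad
\mathcal T(\rho^*)=\frac1\lambda\sum_i\frac{q_i\mu_i\rho_i^*}{\mu_i-\lB_i(\rho^*)}.
\]
Whenever $G_i(\rho)=0$, we have
\begin{equation}\label{eq:slack}
I_i(\rho)=q_i\rho_i\bigl(\mu_i-\lB_i(\rho)\bigr).
\end{equation}

In the finite system, let $\lIk_i(\rho)$ and $\lBk_i(\rho)$ be the instantaneous arrival rates to an idle and a busy class-$i$ server. If no such server exists, set the rate equal to the corresponding polynomial. Comparing sampling with and without replacement shows that these rates differ from $\lI_i(\rho)$ and $\lB_i(\rho)$ by $O(1/k)$, uniformly in $\rho$. The true long-run rates are
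\[
\hat\lambda^{\mathrm I}_i=\frac{\E[(1-\rho_i)\lIk_i(\rho)]}{\E[1-\rho_i]},\qquad
\hat\lambda^{\mathrm B}_i=\frac{\E[\rho_i\lBk_i(\rho)]}{\E\rho_i}.
\]
The mean-field drift of the profile is
\begin{equation}\label{eq:F}
F_{i,1}(x)=\lI_i(\rho)\pi_{i,0}-\mu_i\pi_{i,1},\qquad
F_{i,n}(x)=\lB_i(\rho)\pi_{i,n-1}-\mu_i\pi_{i,n}\quad(n\ge2),
\end{equation}
and $F(x^*)=0$. The exact drift has $\lIk_i,\lBk_i$ in place of $\lI_i,\lB_i$. In a stable system, each level is crossed upward and downward at equal rates. Summing these identities over levels gives
\begin{equation}\label{eq:cross}
\E G(\rho)=O(1/k),\qquad \mu_i\E x_{i,n+1}=\E[\lBk_i(\rho)x_{i,n}]\quad(n\ge1).
\end{equation}

\subsection{The diversion index}

When $\sigma_h=0$, let $\sigma^h$ be $\sigma$ with server $h$ made busy.

\begin{definition}
The \emph{diversion rate} of class $j$ is
\[
\eta_j=\frac{\lambda}{q_j}\sum_{\dv}p(\dv)\sum_{h:\cl(h)=j}\ \max_{\sigma:\sigma_h=0}\ \sum_{\ell\ne h}\bigl(P_\ell(\sigma)-P_\ell(\sigma^h)\bigr)^+.
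\]
The \emph{diversion index} is $\kappa=\max_j\eta_j/\mu_j$.
\end{definition}

Under a pruned rule, another server can lose probability only when $h$ is the sole idle queried server of class $J$. The inner maximum is then
\[
\max_{j'}\sum_{i<j}\bigl(\alpha_i(j,\dv)-\alpha_i(j',\dv)\bigr)^+,
\]
where $j'$ ranges over $s+1$ and the queried classes slower than $j$.

For $s=2$, a pruned rule is determined by $u=\alpha_2(2,\dv)$ and $v=\alpha_2(3,\dv)$, where $\dv$ is any mix containing both classes. In this case
\begin{equation}\label{eq:eta2}
\eta_1=0,\qquad \eta_2=(v-u)^+\,\frac{\lambda}{q_2}\sum_{\dv:d_1>0}p(\dv)\,d_2.
\end{equation}

\section{Analysis of $\langle\GEN,\CID\rangle$ without the independence assumption}

In this section we analyze policies with $\kappa<1/2$ (Section~\ref{sec:mrt}) and show that the constant cannot be raised (Section~\ref{sec:sharp}).

\subsection{Mean response time analysis}\label{sec:mrt}

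\begin{theorem}\label{thm:main}
Consider a policy in $\langle\GEN,\CID\rangle$ with $\kappa<1/2$ that has an admissible solution $\rho^*$. Then $\rho^*$ is the only zero of $G$ in $[0,1]^s$, the system is stable for all large $k$, and the following hold in steady state.
\begin{enumerate}
\item $\E|\rho-\rho^*|^2=O(1/k)$ and $\hat\lambda_i^{\mathrm I}=\lI_i(\rho^*)+O(1/k)$. If $\rho_i^*>0$, then also $\hat\lambda_i^{\mathrm B}=\lB_i(\rho^*)+O(1/k)$.
\item Fix $m$ distinct servers, of classes $i_1,\dots,i_m$, and levels $n_1,\dots,n_m$. The probability that the $\ell$-th server holds at least $n_\ell$ jobs for every $\ell$ is $\prod_\ell x^*_{i_\ell,n_\ell}+O(1/k)$.
\item The mean response time is $\E[T]=\mathcal T(\rho^*)+O(1/k)$.
\end{enumerate}
\end{theorem}

The proof uses two lemmas. The first shows that a smoothed $\ell^1$ distance to the predicted profile decreases whenever the busy fractions are wrong. We state it for a subset of the classes because Section~\ref{sec:stab} needs that form. Let
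\[
\psi(z)=\max_{|\phi|\le1}\left(z\phi-\frac{\phi^2}{2\sqrt k}\right).
\]
The maximizer is $\psi'(z)$, which is $\sqrt k\,z$ truncated to $[-1,1]$. Also $(|z|-k^{-1/2})^+\le\psi(z)\le|z|$.

\begin{lemma}\label{lem:W}
Let $\mathcal S'\subseteq\mathcal S$, and let $x^\circ$ be a profile with busy fractions $\rho^\circ$. Suppose that $2\eta_i<\mu_i$ and $F_{i,n}(x^\circ)=0$ for all $i\in\mathcal S'$ and $n\ge1$. Put
\[
W(x)=\sum_{i\in\mathcal S'}q_i\sum_{n\ge1}\psi(x_{i,n}-x^\circ_{i,n}).
\]
Each transition changes $W$ by at most $1/k$. At every state with $\rho_j=\rho_j^\circ$ for all $j\notin\mathcal S'$,
\[
\Lg W\le-c|\rho-\rho^\circ|+Ck^{-1/2}.
\]
\end{lemma}

\begin{proof}
A transition changes one coordinate $x_{i,n}$ by $1/k_i$, which gives the first claim.

Let $z=x-x^\circ$. Set $\phi_{i,n}=\psi'(z_{i,n})$ for $i\in\mathcal S'$ and $\phi_{i,n}=0$ otherwise; note that $\phi_{i,0}=0$. With $\phi$ held fixed, define
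\[
\Phi(x')=\sum_{i}q_i\sum_{n\ge1}\phi_{i,n}F_{i,n}(x').
\]
The function $\psi'$ is $\sqrt k$-Lipschitz and the total transition rate is $O(k)$, so $\Lg W=\Phi(x)+O(k^{-1/2})$. Since $\Phi(x^\circ)=0$, it suffices to bound $\sum_{j,n}z_{j,n}\partial_{j,n}\Phi(x')$ for every $x'$ on the segment from $x^\circ$ to $x$.

Give the queried servers independent queue lengths $N_\ell$ drawn from $x'$. The arrival part of $\Phi(x')$ is then
\[
\lambda\sum_{\dv}p(\dv)\,\E_{x'}\sum_\ell P_\ell(\sigma)\,\phi_{\cl(\ell),N_\ell+1}.
\]
Raising $x'_{j,n}$ moves class-$j$ probability mass from length $n-1$ to length $n$. This changes a status only if $n=1$. Using $\sum_\ell P_\ell=1$, we obtain
\[
\partial_{j,n}\Phi=q_j\lB_j(\rho')(\phi_{j,n+1}-\phi_{j,n})+q_j\mu_j(\phi_{j,n-1}-\phi_{j,n})+\mathbf 1\{n=1\}R_j,
\]
where
\[
R_j=\lambda\sum_{\dv}p(\dv)\sum_{h:\cl(h)=j}\E_{x'}\Bigl[\sum_{\ell\ne h}\bigl(P_\ell(\sigma^h)-P_\ell(\sigma)\bigr)\bigl(\phi_{\cl(\ell),N_\ell+1}-\phi_{j,1}\bigr)\Bigm|N_h=0\Bigr].
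\]
Classes $j\notin\mathcal S'$ contribute nothing, because $z_{j,1}=0$ and $\phi_{j,\cdot}=0$. For $j\in\mathcal S'$, the definition of $\psi$ gives
\begin{equation}\label{eq:conj}
z_{j,n}(\phi'-\phi_{j,n})\le\frac{\phi'^2-\phi_{j,n}^2}{2\sqrt k}\qquad\text{whenever }|\phi'|\le1.
\end{equation}
By \eqref{eq:conj}, the $\lB_j$ terms and the $\mu_j$ terms with $n\ge2$ are bounded by telescoping sums, which total at most $Ck^{-1/2}$. The $\mu_j$ term with $n=1$ is at most $-q_j\mu_j(|z_{j,1}|-k^{-1/2})$. In $z_{j,1}R_j$, the terms with $P_\ell(\sigma^h)\ge P_\ell(\sigma)$ total at most $Ck^{-1/2}$, again by \eqref{eq:conj}. The remaining terms total at most $2q_j\eta_j|z_{j,1}|$. Hence
\[
\Phi(x)\le-\sum_{j\in\mathcal S'}q_j(\mu_j-2\eta_j)|z_{j,1}|+Ck^{-1/2}.\qedhere
\]
\end{proof}

A class may be overloaded while $\rho$ is far from $\rho^*$, so we must also control long queues. The second lemma offsets their growth against the decrease of $W$. For $\beta>1$ write $\|z\|^2=\sum_i\sum_{n\ge1}\beta^nz_{i,n}^2$. If $0\le r<1/\beta$ and $\sum_n\beta^ny_n^2<\infty$, then the inequality $2y(y'-y)\le y'^2-y^2$ gives
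\begin{equation}\label{eq:energy}
2\sum_{n\ge1}\beta^ny_n\bigl[y_{n+1}-(1+r)y_n+ry_{n-1}\bigr]\le-(\beta-1)(\beta^{-1}-r)\sum_{n\ge1}\beta^ny_n^2+y_0^2.
\end{equation}

\begin{lemma}\label{lem:L}
Under the hypotheses of Theorem~\ref{thm:main}, fix $\beta>1$ with $\beta\lB_i(\rho^*)<\mu_i$ for all $i$. For large $k$ the system is stable and $\E\|x-x^*\|^2=O(1/k)$.
\end{lemma}

\begin{proof}
Take $W$ from Lemma~\ref{lem:W} with $\mathcal S'=\mathcal S$ and $x^\circ=x^*$. Let
\[
z=x-x^*,\qquad\Delta=|\rho-\rho^*|,\qquad L=\|z\|^2,\qquad Y=\sum_i\sum_{n\ge0}\beta^n\pi_{i,n}\ge1.
\]
Then $c\Delta-k^{-1/2}\le W\le C\sqrt L$ and $L\le CY$. At a busy class-$i$ server holding $n$ jobs, $\beta^n$ has drift $\beta^n(\beta-1)(\lBk_i(\rho)-\mu_i/\beta)$. So for large $k$,
\begin{equation}\label{eq:Y}
\Lg Y\le(-c+C\Delta)Y+C.
\end{equation}

Next, $\Lg L\le2\sum_{i,n}\beta^nz_{i,n}F_{i,n}(x)+CY/k$. We have $|F_{i,1}(x)|\le C(\Delta+\sqrt L)$, and for $n\ge2$,
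\[
F_{i,n}(x)=\lB_i(\rho^*)(z_{i,n-1}-z_{i,n})+\mu_i(z_{i,n+1}-z_{i,n})+\bigl(\lB_i(\rho)-\lB_i(\rho^*)\bigr)\pi_{i,n-1}.
\]
Apply \eqref{eq:energy}, with $y_n=z_{i,n+1}$, to the first two terms. Since $\pi_{i,n-1}\le x^*_{i,n-1}+|z_{i,n-1}|$, the third term contributes at most $C\Delta(\sqrt L+L)$. Therefore
\[
\Lg L\le(-c+C\Delta)L+C\Delta^2+CY/k.
\]
Lemma~\ref{lem:W} gives
\[
\Lg W^2\le2W\Lg W+C/k\le-c\Delta^2+C\sqrt{L/k}+C/k.
\]
Let $L'=L+K_1W^2$, with $K_1$ large enough to cancel the term $C\Delta^2$. Then $L\le L'\le CL$ and
\begin{equation}\label{eq:Lprime}
\Lg L'\le(-c+C\Delta)L'+CY/k.
\end{equation}

Let $f$ be $Y$ or $L'$. The sum over transitions of the rate times the absolute change in $f$ is at most $CY$. Since $W$ jumps by at most $1/k$, for $k\ge K$ we get
\[
\Lg(e^{KW}f)\le e^{KW}\bigl[\Lg f+f\,(K\Lg W+CK^2/k)+CKY/k\bigr].
\]
Fix $K$ so large that $K\Lg W$ cancels the terms $C\Delta$ in \eqref{eq:Y} and \eqref{eq:Lprime}. For large $k$,
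\[
\Lg(e^{KW}Y)\le e^{KW}(-cY+C),\qquad \Lg(e^{KW}L')\le e^{KW}(-cL'+CY/k).
\]
Because $W\le C\sqrt Y$, the first bound is at most $-c\,e^{KW}Y+C$ with new constants. The sublevel sets of $Y$ are finite, so the drift criterion gives stability and $\E[e^{KW}Y]\le C$. The second bound then gives $\E L'\le C/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\sum_i\Lambda_i=\lambda$, each column of the Jacobian of $\Lambda$ sums to zero. By the definition of $\eta_j$, the negative off-diagonal entries of column $j$ have total magnitude at most $q_j\eta_j$. So throughout $[0,1]^s$,
\[
\partial_jG_j-\sum_{i\ne j}|\partial_jG_i|\ge q_j(\mu_j-2\eta_j)>0.
\]
Every average of Jacobians of $G$ is therefore invertible, and $G$ is injective.

Expand $G$ about $\rho^*$ in \eqref{eq:cross}. Lemma~\ref{lem:L} bounds the quadratic remainder, so $\E\rho-\rho^*=O(1/k)$. Hence $\E f(\rho)=f(\rho^*)+O(1/k)$ for every polynomial $f$, which proves item~1.

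Let $X$ be $x_{i,n}$ or $M_i$, and let $X^*$ be its value at $x^*$. Writing $X=X^*+(X-X^*)$ and applying Cauchy--Schwarz and Lemma~\ref{lem:L}, we find
\[
\E[\lBk_i(\rho)X]=\lB_i(\rho^*)\,\E X+O(1/k).
\]
Induction in \eqref{eq:cross} now gives $\E x_{i,n}=x^*_{i,n}+O(1/k)$. By exchangeability within classes, the probability in item~2 is $\E\prod_\ell x_{i_\ell,n_\ell}+O(1/k)$. Expanding the product about $x^*$ proves item~2.

Finally, summing \eqref{eq:cross} over $n$ gives $(\mu_i-\lB_i(\rho^*))\E M_i=\mu_i\rho_i^*+O(1/k)$. Item~3 follows from Little's law, $\E[T]=\lambda^{-1}\sum_iq_i\E M_i$.
\end{proof}

\subsection{Sharpness of the constant}\label{sec:sharp}

\begin{proposition}\label{prop:sharp}
For every $\kappa>1/2$, there is a three-class system with a pruned assignment rule and diversion index $\kappa$ that has two distinct admissible solutions.
\end{proposition}

\begin{proof}
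Take $\mu_iq_i=1/3$ for all $i$, and $d=n+1$. Queries with mixes $(1,n,0)$ and $(0,1,n)$ each occur at total rate $k\kappa/(3n)$. They use the slower class exactly when all queried servers are busy. Queries with mix $(n,0,1)$ occur at total rate $kR/(3n)$. They use class~3 exactly when all queried class-1 servers are busy. All other queries involve a single class. This rule is pruned, with $\eta_1=0$, $\eta_2=\kappa\mu_2$, and $\eta_3=\kappa\mu_3$.

Let $kA_i/3$ be the total rate of queries whose fastest class is $i$. Then $3G=\tilde G-A$, where
\[
\tilde G(\rho)=(\rho_1+f_{12}+f_{13},\ \rho_2-f_{12}+f_{23},\ \rho_3-f_{23}-f_{13})
\]
with $f_{12}=\kappa\rho_1\rho_2^n/n$, $f_{23}=\kappa\rho_2\rho_3^n/n$, and $f_{13}=R\rho_1^n/n$. As $n\to\infty$, the Jacobian determinant of $\tilde G$ tends to $1$ at $(\frac12,\frac12,\frac12)$, and to $(1+R)(1-\kappa)^2-R\kappa^2$ at $(1,1,1)$. Since $\kappa>1/2$, we can fix $R$ so that the latter is negative.

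For large $n$, the determinant thus takes both signs on $(\frac14,1)^3$. An injective continuous map on a connected open set has constant local degree, so there are distinct $\rho,\rho'$ in this cube with $\tilde G(\rho)=\tilde G(\rho')$. Choose the single-class query rates so that $A$ equals this common value. These rates are positive for large $n$. Both points are zeros of $G$, and both are admissible by \eqref{eq:slack}.
\end{proof}

\section{Analysis of two-class systems}\label{sec:two}

We now determine which pruned two-class rules make the analysis of~\cite{ADGW} valid under every querying rule.

\begin{theorem}\label{thm:two}
Let $s=2$, and fix a pruned assignment rule with parameters $u,v\in[0,1]$.

If $v\le u$, the conclusions of Theorem~\ref{thm:main} hold for every $d$, querying rule, and system with an admissible solution.

If $v>u$, fix any speeds and proportions with $\mu_1q_1=\mu_2q_2=1/2$. For every sufficiently large even $d$, there are a load $\lambda<1$ and a querying rule such that:
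\begin{enumerate}
\item $G$ has exactly one zero in $[0,1]^2$, and it is admissible;
\item the system is stable for all large $k$;
\item $\liminf_{k\to\infty}(\Var\rho_1+\Var\rho_2)>0$;
\item $\liminf_{k\to\infty}\max_i|\hat\lambda_i^{\mathrm I}-\lI_i(\E\rho)|>0$.
\end{enumerate}
\end{theorem}

The busy indicators of two distinct class-$i$ servers have covariance $\Var\rho_i+O(1/k)$, so item~3 says that asymptotic independence fails. Item~4 says that the true rates and utilizations do not satisfy the equations in Theorem~1 of~\cite{ADGW}, even in the limit.

\begin{remark}
For the $\mathbf{JIQ}$-$(d_F,d_S)$ policies of~\cite{GAWD}, the condition $v\le u$ reads $p_F+p_S\ge1$. All optimized policies that~\cite{ADGW} reports for $s=d=2$ have $u=1$ or $v=0$, so they satisfy it.
\end{remark}

The case $v\le u$ follows from \eqref{eq:eta2} and Theorem~\ref{thm:main}. We assume $v>u$ for the rest of this section and proceed through four lemmas.

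\subsection{The querying rule}

Each class will run close to capacity on its own traffic, with rare mixed queries coupling the two. Because $v>u$, a busier slow class attracts more jobs. This drains the fast class, which then stops passing jobs on.

Let $\eps=2/d$ and $Z_i=\rho_i^{d/2}$. In the mean-field model, a query with mix $(d/2,d/2)$ selects class~2 with probability
\[
\Psi(Z)=Z_1\bigl(u+(v-u)Z_2\bigr).
\]
For a constant $\delta\in(0,\frac12]$ chosen in Lemma~\ref{lem:planar}, set
\[
Z^*=(e^{-\delta},\tfrac12),\qquad \rho_i^*=(Z_i^*)^\eps,\qquad \gamma=\frac{1+\delta}{(v-u)Z_1^*Z_2^*}.
\]
Let the mixes $(d,0)$, $(0,d)$, and $(d/2,d/2)$ occur at total rates $kA_1/2$, $kA_2/2$, and $k\eps\gamma/2$, where
\[
A_1=\rho_1^*-\eps\gamma\bigl(1-\Psi(Z^*)\bigr),\qquad A_2=\rho_2^*-\eps\gamma\Psi(Z^*).
\]
For small $\eps$ these rates are positive, and $\lambda=(\rho_1^*+\rho_2^*)/2<1$.

Write $\xi_i=\log(Z_i/Z_i^*)$, $\zeta=\xi_1+\xi_2$, and $b=\gamma uZ_1^*\in[0,3/(v-u)]$. Let
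\[
f=\gamma\bigl(\Psi(Z)-\Psi(Z^*)\bigr)=b(e^{\xi_1}-1)+(1+\delta)(e^\zeta-1),
\]
so that $|f|\le\gamma$. Then $G_i=-\eps g_i^\eps/2$ and $\sum_nF_{i,n}=\eps\mu_ig_i^\eps$, where
\[
g_1^\eps=-\frac{\rho_1-\rho_1^*}{\eps}-f,\qquad g_2^\eps=-\frac{\rho_2-\rho_2^*}{\eps}+f.
\]
The flows into idle servers and the ratios $r_i=\lB_i/\mu_i$ satisfy
\begin{equation}\label{eq:flows}
\begin{aligned}
2I_1&=A_1(1-Z_1^2)+\eps\gamma(1-Z_1),&\quad \rho_1r_1&=A_1Z_1^2+\eps\gamma(Z_1-\Psi),\\
2I_2&=A_2(1-Z_2^2)+\eps\gamma uZ_1(1-Z_2),&\rho_2r_2&=A_2Z_2^2+\eps\gamma vZ_1Z_2.
\end{aligned}
\end{equation}
Define $g=(-\xi_1-f,\ -\xi_2+f)$. As functions of $Z$, in the $C^1$ norm on each compact subset of $(0,1]^2$,
\begin{equation}\label{eq:C1}
g^\eps=g+O(\eps),\qquad r_i=Z_i^2+O(\eps),\qquad\rho_i=1+O(\eps).
\end{equation}

We will use two sign conditions:
\begin{equation}\label{eq:signs}
g_2\ge\delta/4\ \text{ if }\xi_1\ge\delta/2,\qquad\qquad g_1\ge1/6\ \text{ if }\xi_1\le-1/2.
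\end{equation}
The first holds because $(1+\delta)(e^\zeta-1)-\zeta\ge\log(1+\delta)-\delta\ge-\delta^2/2$. For the second, $\xi_2\le\log2$ gives $f\le\frac32(2e^{-1/2}-1)<\frac13$.

In the coordinates $m_i=1/(1-Z_i^2)$, let $\Gamma(m)=(\mu_1g_1,\mu_2g_2)$, and let $m^*$ correspond to $Z^*$. For small $\eps$, the mean queue lengths will approximately follow $\dot m=\eps\Gamma(m)$. The next lemma says that this planar flow is confined and is repelled from $m^*$.

\begin{lemma}\label{lem:planar}
We can choose $\delta$ so that the following hold.
\begin{enumerate}
\item There are a positive definite quadratic form $H$ in $m-m^*$ and a constant $H_0>0$ such that $\nabla H\cdot\Gamma\ge c|m-m^*|^2$ wherever $H\le3H_0$.
\item There is a compact set $\mathcal R\subset(1,\infty)^2$, with $m^*$ in its interior, defined by three $C^1$ inequalities. Wherever one of them is tight on $\mathcal R$, the field $\Gamma$ points strictly inward with respect to it.
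\item For small $\eps$, the only zero of $G$ in $[0,1]^2$ is $\rho^*$, and it is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Item 1.} The Jacobian of $g$ with respect to $\xi$ at $0$ is
\[
\begin{pmatrix}-(2+b+\delta)&-(1+\delta)\\ 1+b+\delta&\delta\end{pmatrix},
\]
which has determinant $1+b$. At $m^*$, the derivative $d\xi_i/dm_i=(1-Z_i^2)^2/(2Z_i^2)$ is $O(\delta^2)$ for $i=1$ and equals $9/8$ for $i=2$. So the Jacobian of $\Gamma$ has positive determinant and trace $\frac98\mu_2\delta-O(\delta^2)$. Fix $\delta$ small enough that the trace is positive. Both eigenvalues then have positive real part, and Lyapunov's matrix equation provides $H$.

\emph{Item 2.} Choose continuous functions $\chi_i(m_i)$ with values in $[0,1]$ such that
\[
\chi_1=\begin{cases}1&\xi_1\le-0.6,\\0&\xi_1\ge-0.5,\end{cases}\qquad
\chi_2=\begin{cases}1&\xi_2\le0.1,\\0&\xi_2\ge0.2.\end{cases}
\]
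Let $V(m)=\sum_i\mu_i^{-1}\int_1^{m_i}(1-K\chi_i)$ and
\[
\mathcal R=\{\xi_1\ge-\gamma-1,\ \ \xi_2\ge-\gamma-1,\ \ V\le V_0\}.
\]
This set is compact because $V\to\infty$ as $|m|\to\infty$. Where $\xi_i=-\gamma-1$, we have $g_i\ge1$. Moreover,
\[
\nabla V\cdot\Gamma=-\zeta-K\chi_1g_1-K\chi_2g_2,
\]
and $-\zeta\le2\gamma+2$ on $\mathcal R$. By \eqref{eq:signs}:
\begin{itemize}
\item if $\xi_1\ge\delta/2$, then $\chi_1=0$, $g_2\ge\delta/4$, and either $\chi_2=1$ or $\zeta>0.1$;
\item if $\xi_2\ge0.65$, then $\chi_2=0$, $\chi_1g_1\ge\chi_1/6$, and either $\chi_1=1$ or $\zeta>0.05$.
\end{itemize}
For large $K$, we get $\nabla V\cdot\Gamma<0$ in both cases. Since $0.65<\log2$, the remaining points $m$ form a bounded set, which contains $m^*$. Take $V_0$ larger than the supremum of $V$ on that set.

\emph{Item 3.} A zero of $G$ satisfies $|\rho_i-\rho_i^*|\le\eps\gamma$, which confines $Z$ to a compact subset of $(0,1]^2$ independent of $\eps$. A zero of $g$ satisfies $\zeta=0$ and $\xi_1+b(e^{\xi_1}-1)=0$, so it equals $Z^*$. This zero is nondegenerate and $g^\eps(Z^*)=0$, so \eqref{eq:C1} gives uniqueness for small $\eps$. Admissibility follows from \eqref{eq:slack}.
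\end{proof}

\subsection{Stability}\label{sec:stab}

\begin{lemma}\label{lem:stable}
For each sufficiently small $\eps$, the system is stable for all large $k$.
\end{lemma}

\begin{proof}
We first record three facts that hold for small $\eps$.
\begin{enumerate}
\item[(a)] $g_2^\eps\ge\delta/8$ whenever $\rho_1=1$. For $\xi_2\ge-\gamma-2$, this follows from \eqref{eq:C1} and \eqref{eq:signs}. For smaller $\xi_2$, use $(\rho_2^*-\rho_2)/\eps\ge\gamma+1$.
\item[(b)] $g_1^\eps<0$ at $\rho=(1,1)$, since $f>0$ there.
\item[(c)] There is a point $\rho^\circ=(\rho_1^\circ,1)$ with $0<\rho_1^\circ<1$ at which $g_1^\eps=0$ and $g_2^\eps<0$. Indeed, (b) and \eqref{eq:signs} give a zero of $g_1^\eps$ with $\xi_1>-1/2$ and $\xi_2=\log2$. There, $g_2^\eps=g_1^\eps+g_2^\eps=-\zeta+O(\eps)<0$.
\end{enumerate}
Fix such an $\eps$, with $\eps\gamma\le1/2$. Constants in this proof may depend on it.

Take a fluid limit, jointly with the scaled occupation times of the $2^k$ idle/busy configurations. At almost every time, the derivatives of the occupation times form a probability distribution on configurations. We denote its expectation by $\langle\cdot\rangle$. Each server's fluid level changes at the $\langle\cdot\rangle$-average of its arrival rate minus its departure rate. A server with positive fluid is busy with probability one, and a server with zero fluid has derivative zero. The mean fluid level $\bar M_i$ of class $i$ satisfies
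\[
\bar M_i'=\eps\mu_i\langle g_i^\eps\rangle+O(1/k).
\]

Let $\iota_i=\langle\mathbf 1\{\rho_i<1\}\rangle$. If $\iota_i>0$, some class-$i$ server $h$ is idle with probability at least $\iota_i/k$, and so has zero fluid. Subtracting its derivative from that of any class-$i$ server with positive fluid shows that the latter derivative equals
\[
\bigl\langle(\lBk_i-\mu_i-\lIk_i)\,\mathbf 1\{h\text{ idle}\}\bigr\rangle.
\]
An idle server receives at least an equal share of the single-class queries that include it. A busy server receives at most an equal share, within its class, of any query. Hence $\lIk_i\ge\mu_iA_i$ and $\lBk_i\le\mu_i(A_i+\eps\gamma)$. Consequently, for some $c_k>0$,
\begin{equation}\label{eq:drain}
\iota_i>0\quad\Longrightarrow\quad \bar M_i'\le-c_k\,\iota_i\,\mathbf 1\{\bar M_i>0\}.
\end{equation}

Let $\iota_0>0$ be a small constant, and let $k$ be large. Suppose that $\iota_1\le\iota_0$. Then (a) gives $\bar M_2'>0$, so $\iota_2=0$ by \eqref{eq:drain}, and so $\bar M_1'\le-c$ by (b). If instead $\iota_1>\iota_0$, then \eqref{eq:drain} applies to class~1. Thus $\bar M_1$ reaches zero within a bounded time and stays there.

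Now apply Lemma~\ref{lem:W} with $\mathcal S'=\{1\}$ and a profile $x^\circ$ that has busy fractions $\rho^\circ$ and $x^\circ_{1,n}=\rho_1^\circ r_1(\rho^\circ)^{n-1}$. Its hypotheses hold by (c), \eqref{eq:slack}, and $\eta_1=0$. Since $|\Lg W|\le C$ always, in every state we have
\[
\Lg W\le-c|\rho_1-\rho_1^\circ|+C\,\mathbf 1\{\rho_2<1\}+Ck^{-1/2}.
\]
Because $0\le W\le M_1+C$, the process $W$ vanishes on fluid scale once $\bar M_1=0$. Its martingale part also vanishes, since jumps and rates are bounded. From that time on, therefore,
\[
\langle|\rho_1-\rho_1^\circ|\rangle\le C(\iota_2+k^{-1/2})
\]
almost everywhere. If $\iota_2\le\iota_0$, then (c) gives $\bar M_2'\le-c$. Otherwise \eqref{eq:drain} applies to class~2. So $\bar M_2$ also vanishes after a bounded time, and the fluid criterion gives stability.
\end{proof}

\subsection{The mean-field dynamics}

We next lift Lemma~\ref{lem:planar} to the full profile. Let $\mathbb H$ be the Hilbert space of arrays with $\|x\|<\infty$, for a weight $\beta$ chosen below. Equation~\eqref{eq:F} defines a smooth vector field $F$ on $\mathbb H$. An \emph{$e$-path} is an absolutely continuous curve with $\|\dot x-F(x)\|\le e$ almost everywhere. Let $x^\theta$ be $x^*$ with the coordinate $x_{1,3}$ reduced by $\theta$.

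\begin{lemma}\label{lem:trap}
There are $\beta>1$ and $\bar r<1/\beta$ such that, for each sufficiently small $\eps$, there are bounded sets $\mathcal K\subseteq\Omega\subseteq\mathbb H$ and a number $e_0>0$ with the following properties.
\begin{enumerate}
\item $r_1,r_2\le\bar r$ on $\Omega$, and $|\rho-\rho^*|\ge e_0$ on $\mathcal K$.
\item No $e_0$-path leaves $\Omega$, and no $e_0$-path leaves $\mathcal K$.
\item For each sufficiently small $\theta>0$, we have $x^\theta\in\Omega$, and there are $e_\theta,t_\theta>0$ such that every $e_\theta$-path from $x^\theta$ is in $\mathcal K$ at time $t_\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal Z\subset(0,1)^2$ be a compact rectangle whose interior contains all $Z$ corresponding to points of $\mathcal R$. By \eqref{eq:C1}, we can fix $\bar r<1/\beta<1$ with $r_i\le\bar r$ on $\mathcal Z$ for small $\eps$. We consider only arrays with $\rho\in(0,1)^2$ and $Z\in\mathcal Z$. In this proof $c$ and $C$ do not depend on $\eps$, dots denote derivatives along $F$, and $D=|Z-Z^*|$.

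\emph{Distance from a geometric profile.} For each class, with the class index suppressed, define
\[
w_0=-\eps g^\eps,\qquad w_n=x_{n+1}-rx_n\ \ (n\ge1),\qquad y_n=w_{n+1}-rw_n\ \ (n\ge0),
\]
and $\nu=(w_1-w_0)/\eps$. All of these vanish at $x^*$. Equation~\eqref{eq:F} becomes $\dot x_n=\mu(w_n-w_{n-1})$ for all $n\ge1$. In particular, $\dot Z_i=\mu_iZ_i\nu_i/\rho_i$. Differentiating the definitions gives, for $n\ge1$,
\begin{align*}
\dot w_n&=\mu(y_n-y_{n-1})-\dot r\,x_n,\\
\dot y_n&=\mu\bigl[y_{n+1}-(1+r)y_n+ry_{n-1}\bigr]-2\dot r\,w_n.
\end{align*}
Let $|\nu|$ be the norm of $(\nu_1,\nu_2)$. By \eqref{eq:C1}, we have $\rho_i\dot r_i=2\mu_iZ_i^2\nu_i+O(\eps|\nu|)$, $w_0=O(\eps D)$, and $\dot w_0=O(\eps|\nu|)$. Hence $y_0=\eps\nu+(1-r)w_0=O(\eps|\nu|+\eps D)$, and
\[
\eps\dot\nu_i=\mu_i\bigl(y_{i,1}-2Z_i^2\nu_i\bigr)+O(\eps|\nu|+\eps D).
\]
The norms $\|y\|$ and $\|w\|$ run over $n\ge1$. Using \eqref{eq:energy}, for small $\eps$ we obtain
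\begin{align*}
\tfrac{d}{dt}\|y\|^2&\le-c\|y\|^2+C\eps^2(|\nu|^2+D^2)+C|\nu|\,\|w\|\,\|y\|,\\
\tfrac{d}{dt}\bigl(\eps|\nu|^2\bigr)&\le-c|\nu|^2+C\|y\|^2+C\eps^2D^2.
\end{align*}
Let $S=\|y\|^2+c_0\eps|\nu|^2$, where $c_0=c/(2C)$ for the constants just displayed. The recursion $w_{n+1}=rw_n+y_n$ and the bound $r\sqrt\beta<1$ give
\[
\|w\|\le C(\sqrt S+\eps D).
\]
Where $S\le\eps$, we therefore have $\|w\|=O(\sqrt\eps)$, and so
\begin{equation}\label{eq:S}
\dot S\le-cS+C\eps^2D^2.
\end{equation}

\emph{Mean queue lengths.} Define $m_i(x)=M_i(x)-M_i(x^*)+m_i^*$. The identity $\sum_{n\ge1}w_n=(1-r)M-\rho$ and \eqref{eq:C1} give
\begin{equation}\label{eq:m}
m_i(x)=\frac1{1-Z_i^2}+O(\eps D+\sqrt S).
\end{equation}
Let $\Omega=\{x: Z\in\mathcal Z,\ m(x)\in\mathcal R,\ S\le\eps\}$. This set is closed. It is bounded because $x_{n+1}=rx_n+w_n$. Since $\dot m_i=\eps\mu_ig_i^\eps$ and $g^\eps-g=O(\eps D)$, on $\Omega$ we have
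\begin{equation}\label{eq:slow}
\dot m=\eps\bigl[\Gamma(m)+O(\eps D+\sqrt S)\bigr],\qquad D\le C(|m-m^*|+\sqrt S).
\end{equation}
For small $\eps$, \eqref{eq:m} keeps $Z$ in the interior of $\mathcal Z$ throughout $\Omega$. By \eqref{eq:S}, \eqref{eq:slow}, and Lemma~\ref{lem:planar}, the field $F$ points inward, with a uniform margin, wherever any other constraint defining $\Omega$ is tight.

\emph{Repulsion from $x^*$.} Let $U=H(m)-\sqrt\eps\,S$ and $a=|m-m^*|$. On $\Omega\cap\{U\le2H_0\}$ we have $H\le3H_0$, so
\[
\dot U\ge c\eps a^2-C\eps a(\eps D+\sqrt S)+c\sqrt\eps\,S-C\eps^{5/2}D^2.
\]
Use $\eps a\sqrt S\le\eps^{5/4}a^2+\eps^{3/4}S$ and the bound on $D$ in \eqref{eq:slow}. For small $\eps$ this gives $\dot U\ge c\eps a^2$, and hence
\begin{equation}\label{eq:U}
\dot U\ge c\eps U\qquad\text{on }\Omega\cap\{U\le2H_0\}.
\end{equation}

Let $\mathcal K=\Omega\cap\{U\ge H_0\}$. On $\mathcal K$ we have $a\ge c$, so $D\ge c$ by \eqref{eq:m}. Now fix $\eps$. Item~1 holds for small $e_0$. The functions defining $\Omega$ and $\mathcal K$ have continuous gradients that are bounded on $\Omega$. So the strict inward inequalities survive a small perturbation of $F$, which proves item~2.

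At $x^\theta$ we have $Z=Z^*$, $\nu=0$, $S\le C\theta^2$, and $a=\theta$. Provided that $\eps$ was fixed small enough, $U(x^\theta)>0$, and $x^\theta\in\Omega$ for small $\theta$. By \eqref{eq:U}, if $e_\theta\le e_0$ is small enough, then along every $e_\theta$-path from $x^\theta$ the value of $U$ grows at a rate bounded away from zero until it reaches $H_0$. This proves item~3.
\end{proof}

\subsection{The steady state}

Fix $\eps$ small enough for the preceding lemmas. Constants may now depend on $\eps$, but not on $\theta$. The next lemma shows that an arbitrarily small displacement from $x^*$ keeps the finite system away for an exponentially long time. It allows a vanishing fraction of arbitrarily long initial queues.

\begin{lemma}\label{lem:away}
There is $c_*>0$ such that the following holds for each sufficiently small $\theta>0$. If the initial profiles converge to $x^\theta$ in the supremum norm as $k\to\infty$, then with probability tending to one,
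\[
|\rho(t)-\rho^*|\ge e_0/2\qquad\text{for all }t\in[t_\theta,e^{c_*k}].
\]
\end{lemma}

\begin{proof}
Let $\tilde x(t)$ start at $x^\theta$ and solve the linear equations obtained from \eqref{eq:F} by using the actual rates $\lIk_i(\rho(t))$ and $\lBk_i(\rho(t))$ of the finite system. These are forward equations of birth--death chains, so $\tilde x(t)$ is a profile, and it stays in $\mathbb H$. With $z=x-\tilde x$,
\begin{equation}\label{eq:shadow}
\|\dot{\tilde x}-F(\tilde x)\|\le C\bigl(\max_i|z_{i,1}|+1/k\bigr)(1+\|\tilde x\|).
\end{equation}
Let $\tau$ be the first time that $\max_i|z_{i,1}|>8\omega$, and fix $r'\in(\bar r,1/\beta)$. By Lemma~\ref{lem:trap}, we can choose $\omega\le e_0/24$ so small that, for large $k$ and before time $\tau$, the curve $\tilde x$ is an $e_0$-path in $\Omega$ and $\lBk_i(\rho)\le r'\mu_i$. We show that $\tau$ is exponentially large.

\emph{Long queues.} Up to time $\tau$, the number of jobs beyond the first at each server is dominated by an M/M/1 queue of load $r'$ with the same initial value, and these queues can be taken independent. All but a fraction $\omega$ of the servers in each class start below a fixed level. Choose $N$ so large that each of their dominating queues has probability at most $\omega$ of reaching $N-1$ during any given unit time interval, and so that $\tilde x_{i,N}\le\omega$ on $\Omega$. By Hoeffding's inequality, in any given unit interval, $x_{i,N}\le3\omega$ holds at all times up to $\tau$, except with probability $Ce^{-ck}$. When it holds,
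\begin{equation}\label{eq:far}
|z_{i,n}|\le3\omega+\beta^{N-n}\qquad\text{for all }n\ge1.
\end{equation}

\emph{Noise.} Let $\mathcal M_{i,n}$ be the martingale part of $x_{i,n}$, and fix $t_0,\omega'>0$. In a window of length $2t_0$ there are at most $Ck$ transitions, except with exponentially small probability. In that case only $O(k^2)$ of these martingales can move, namely those at levels within $Ck+1$ of a queue length at the start of the window. Each has jumps of size $O(1/k)$ at rate $O(k)$. By the exponential martingale inequality and a union bound, all increments within the window are at most $\omega'$ in absolute value, except with probability $Ck^2e^{-ck}$.

\emph{Loss of memory.} Within a class, $dz=\mathcal A_tz\,dt+d\mathcal M$, where
\begin{align*}
(\mathcal A_tz)_1&=\mu(z_2-z_1)-\lIk z_1,\\
(\mathcal A_tz)_n&=\mu(z_{n+1}-z_n)+\lBk(z_{n-1}-z_n)\qquad(n\ge2).
\end{align*}
The propagator $\mathcal P_{t,t'}$ of $\mathcal A$ is substochastic. Before time $\tau$, the sequence $\varphi_n=\beta^{-n}$ satisfies $\mathcal A_t\varphi\le-c\varphi$, so $\mathcal P_{t,t'}\varphi\le e^{-c(t-t')}\varphi$. Pathwise variation of constants gives
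\begin{equation}\label{eq:voc}
z(t)=\mathcal P_{t,t'}z(t')+\mathcal M(t)-\mathcal M(t')+\int_{t'}^t\mathcal P_{t,t''}\mathcal A_{t''}\bigl(\mathcal M(t'')-\mathcal M(t')\bigr)\,dt''.
\end{equation}
When $t-t'\le t_0$ and the noise bound holds, the terms involving $\mathcal M$ total at most $C(1+t_0)\omega'$ in each coordinate. Choose $t_0$ with $\beta^Ne^{-ct_0}\le\omega$, and then $\omega'$ with $C(1+t_0)\omega'\le\omega$.

None of these choices depends on $\theta$. By a union bound, there is $c_*>0$ such that, with probability tending to one, the long-queue and noise bounds hold in all windows up to time $e^{c_*k}$. Work on this event, and let $t\le\min(\tau,e^{c_*k})$. If $t\le t_0$, then \eqref{eq:voc} with $t'=0$ gives $|z_{i,1}(t)|\le2\omega$ for large $k$. Otherwise, \eqref{eq:voc} with $t'=t-t_0$ and \eqref{eq:far} give $|z_{i,1}(t)|\le5\omega$. By right-continuity, $\tau>e^{c_*k}$.

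Finally, on the fixed interval $[0,t_\theta]$, \eqref{eq:voc} and the noise bound show that $z\to0$ uniformly in probability. By \eqref{eq:shadow}, with probability tending to one, $\tilde x$ is an $e_\theta$-path on that interval. It then lies in $\mathcal K$ from time $t_\theta$ until time $\tau$. During that period, $|\rho-\rho^*|\ge e_0-8\sqrt2\,\omega\ge e_0/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Items 1 and 2 follow from Lemmas~\ref{lem:planar} and~\ref{lem:stable}.

Suppose that item~3 fails. Then, along a subsequence, the stationary vector $\rho$ converges in probability to a constant. By \eqref{eq:cross} and item~1, the constant is $\rho^*$.

We claim that the whole profile converges to $x^*$. Assume this for levels up to $n$. For the stationary process and fixed $t>0$, \eqref{eq:F} gives
\[
x_{i,n}(t)-x_{i,n}(0)=\mu_i\int_0^t\bigl(x_{i,n+1}(t')-x^*_{i,n+1}\bigr)\,dt'+o(1)
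\]
in $L^1$. The left side is $o(1)$, and $\E|x_{i,n+1}(t')-x_{i,n+1}(0)|\le Ct'$. So $\limsup\E|x_{i,n+1}-x^*_{i,n+1}|\le Ct$ for every $t>0$, which completes the induction. Profiles decrease in $n$ and $x^*_{i,n}\to0$, so the convergence is uniform in $n$. Hence there are supremum-norm balls $B_k$ about $x^*$, with radii tending to zero, such that $\mathbb P(x\in B_k)\to1$.

Start from any state in $B_k$. Consider the event that the next $\lfloor\theta k_1\rfloor$ transitions are all departures from class-1 servers holding exactly three jobs. For small $\theta$ and large $k$, at least $k_1(x^*_{1,3}-x^*_{1,4})/2$ such servers remain throughout. So the event has probability at least $p_0^{\theta k}$, where $p_0\in(0,1)$ does not depend on $\theta$. Fix $\theta<\lambda$ so small that $p_0^\theta\ge e^{-c_*/2}$.

Given this event, the transitions take at most one time unit with probability tending to one, and they end at a profile within $o(1)$ of $x^\theta$. Let $t_1=1+t_\theta$. Lemma~\ref{lem:away} holds for arbitrary sequences of initial states, and hence uniformly over these profiles. So from every state in $B_k$, the system avoids $B_k$ throughout $[t_1,e^{c_*k}]$ with probability at least $\frac12e^{-c_*k/2}$.

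Let $n_k=\lfloor e^{c_*k}/t_1\rfloor$. For $j=1,\dots,n_k$, consider the event that the stationary process is in $B_k$ at time $jt_1$ and avoids $B_k$ throughout $[(j+1)t_1,(j+n_k)t_1]$. These events are disjoint, so
\[
n_k\cdot\mathbb P(x\in B_k)\cdot\tfrac12e^{-c_*k/2}\le1.
\]
Thus $\mathbb P(x\in B_k)\to0$. This contradiction proves item~3.

If item~4 fails, then $\E I_i(\rho)-I_i(\E\rho)\to0$ for both classes along a subsequence. Pass to a further subsequence on which $\rho$ converges in distribution. By \eqref{eq:flows}, $I_1$ is a strictly concave function of $\rho_1$ alone, so equality in Jensen's inequality forces the limit of $\rho_1$ to be constant. For fixed $\rho_1$, the function $I_2$ is strictly concave in $\rho_2$, so the limit of $\rho_2$ is also constant. This contradicts item~3.
\end{proof}

\section{Consequences for optimal dispatching under $\CID$ assignment}\label{sec:opt}

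The nonlinear programs of~\cite{ADGW} minimize $\mathcal T(\rho^*)$ over policies and their admissible solutions. By Proposition~\ref{prop:sharp} and Theorem~\ref{thm:two}, some feasible points do not describe the policies that define them. Their objective values can nevertheless be achieved.

\begin{proposition}\label{prop:opt}
Let $\rho^*$ be an admissible solution for any policy in $\langle\GEN,\CID\rangle$, with predicted mean response time $\mathcal T(\rho^*)$. There is a $\CID$ assignment rule, not necessarily pruned, that has $\kappa=0$ and, with the same querying rule, achieves $\E[T]\le\mathcal T(\rho^*)+O(1/k)$.
\end{proposition}

\begin{proof}
A \emph{priority rule} ranks the $2s$ pairs (class, status), placing idle above busy within each class. It sends the job to a uniformly random queried server of the highest rank present. Such a rule is in $\CID$ and satisfies $P_\ell(\sigma^h)\ge P_\ell(\sigma)$ for $\ell\ne h$. The same holds for a mixture of priority rules drawn afresh at each arrival. Every mixture therefore has $\kappa=0$ and $\lB_i\le\lI_i$.

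Let $(\Lambda,I)$ be the flows of the given policy at $\rho^*$, and let $\mathcal F$ be the polytope of flows of mixtures at $\rho^*$. We claim that $(\Lambda,I')\in\mathcal F$ for some $I'\ge I$. Otherwise, a separating hyperplane gives $a\in\mathbb R^s$ and $b\in\mathbb R_+^s$ such that $a\cdot\Lambda+b\cdot I$ exceeds the value of the same functional everywhere on $\mathcal F$. This functional is the reward rate when a job sent to class $i$ earns $a_i$, plus $b_i$ if its server is idle. The priority rule that ranks pairs by reward maximizes the reward in every query, which is a contradiction.

The resulting mixture has $G(\rho^*)=0$. If $\rho_i^*>0$, then \eqref{eq:slack} and $I_i'\ge I_i$ show that $\lB_i(\rho^*)$ has not increased. If $\rho_i^*=0$, then $\Lambda_i=0$, so $\lB_i(\rho^*)\le\lI_i(\rho^*)=0$. Thus $\rho^*$ is admissible for the mixture, and the predicted mean response time has not increased. Theorem~\ref{thm:main} completes the proof.
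\end{proof}

\section{Conclusion}

Asymptotic independence does not hold throughout $\langle\GEN,\CID\rangle$, even for stable two-class systems whose mean-field equations have a unique solution. It does hold, with error $O(1/k)$, whenever an admissible solution exists and $\kappa<1/2$. Moreover, restricting the full $\CID$ family to rules with $\kappa=0$ costs nothing in predicted performance.

Several questions remain open. We do not treat $\kappa=1/2$. Our examples just above that threshold concern uniqueness, while the examples in which independence fails have $\kappa>2$. We do not know the smallest $d$ for which independence can fail, and we have not determined the limiting mean response time when it does. Finally, our proofs use exponential service times, so the corresponding questions for general service distributions are not settled here.

\end{document}
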